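# Minimax Physical Resolution of Coherent Blocks under the Spark Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse support found with a learned dictionary is physically meaningful only to the accuracy with which calibration locates its atoms. For a simplex-shaped coherent block of width $s$, Peng showed that $N$ calibration signals give resolution $s\wedge(\sqrt N s^2)^{-1}$. Recovery of $r$-sparse signals, however, only requires every $2r$ atoms to be independent.

We determine the minimax resolution under a robust form of this spark condition. For a block of $k\ge 2r\ge4$ atoms in any dimension $q\ge2r$, it is

$$
\min\left\{s,\ \frac{1}{\sqrt N\,s^{\lfloor k/r\rfloor}}\right\}.
$$

The simplex law therefore extends exactly to $k<3r$. The lower bound holds even when the deployment signal is observed without noise. It comes from blocks that move along a real elliptic curve while their power sums stay constant. The matching upper bound rests on a uniqueness theorem for real equal-weight configurations that goes beyond Kruskal's bound.

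**Index Terms:** dictionary learning, physical-support inference, spark, minimax lower bounds, power sums, real algebraic curves.

## 1 Introduction

In a two-stage sparse pipeline, a dictionary is fitted to unlabeled calibration mixtures and then used to decode a new signal. If several atoms nearly coincide, many dictionaries fit the calibration data, and they disagree about which physical elements the decoded atoms represent.

Peng [1] measured this uncertainty by the diameter of an honest confidence set for the physical support. When the block is a well-conditioned simplex of width $s$, the relevant information scale is $Ns^6$. Broader coherent geometries are listed there as a direction for further work.

Once the dictionary is known, decoding does not need a simplex. It needs only the inequality $\|\sum_jx_jd_j\|\gtrsim s\|x\|$ of [1, Lemma 3.2], and only for $2r$-sparse $x$. We ask what calibration can guarantee under this condition alone. The answer is

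$$
\mathcal R_{N,T}(s)\asymp s\wedge\frac1{\sqrt N\,s^{t}},
\qquad t=\lfloor k/r\rfloor, \tag{1}
$$

provided the number $T$ of deployment replicates is at least of order $s^{-2}$. Every further $r$ atoms in the block thus multiply the required calibration sample by $s^{-2}$.

The table compares the exponent $t$ with what earlier work gives. Its middle row results from inserting the known uniqueness bounds into our upper-bound argument.

| Hypothesis and source | Exponent | $k=24,\ r=2$ |
|---|---|---|
| Pairwise separation only [2] | $k-1$ | 23 |
| Spark condition, upper bound via [6, 8] | $\lfloor(2k-2)/(2r-1)\rfloor$ | 15 |
| Spark condition, sharp value (1) | $\lfloor k/r\rfloor$ | 12 |

This paper makes three contributions.

1. It constructs arbitrarily close blocks that satisfy the spark condition, share their power sums through degree $\lfloor k/r\rfloor$, and generate the same $r$-sparse signal.
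2. It proves that one more degree determines every such block, both globally and infinitesimally.
3. It derives (1) for all $N$, with unknown activation probability, noise levels and separated atom.

The closest earlier work belongs to three areas.

- **Colliding atoms.** The model, the retain-and-project construction and the case $t=2$ of our example come from [1]. Peng [2] later found the sharp calibration rate under pairwise separation. The hard dictionaries there are planar, so they violate our spark condition. Related rates are known for uniform mixtures [3] and equally spaced planar ICA [4]. Moment matching is a standard route to such lower bounds [5].
- **Uniqueness of decompositions.** Kruskal's bound [6] and Segre's bound [8] cover $2k\le m(2r-1)+1$ at degree $m$; see [7] for generalizations and sharpness with free weights. For real points with equal weights we reach $k<rm$. Our Lemma S1 was known for two decompositions of a quartic [9], and related classifications in $\mathbb P^3$ appear in [10]. Its proof adapts Castelnuovo's argument, in the spirit of [11, 12].
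- **Real rational functions.** The planar graph in Lemma S2 is the net used by Eremenko and Gabrielov [13]. The constancy of power sums in our example is an instance of Abel's classical trace argument.

## 2 Model and Physical-Support Inference under the Spark Condition

Fix integers $r\ge2$, $k\ge2r$ and $q\ge2r$, and put $t=\lfloor k/r\rfloor$. Constants may depend on all fixed model quantities and on the confidence level, but not on $s$, $N$ or $T$.

### 2.1 Calibration and deployment data

The dictionary consists of a block $d_1,\dots,d_k$ and a separated atom $d_0=a$, all unit vectors in $\mathbb R^q$. Calibration provides $N$ independent copies of

$$
Y=\sum_{j=0}^kI_jG_jd_j+\sqrt\nu\,G .
$$

Here $I_j\sim\mathrm{Bernoulli}(p)$, $G_j\sim\mathcal N(0,1)$ and $G\sim\mathcal N(0,I_q)$ are independent. The unknown $p$ and $\nu$ lie in fixed compact subintervals of $(0,1/2)$ and $(0,\infty)$.

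Independently, deployment provides $T$ draws from $\mathcal N(\mu,\sigma^2I_q)$ with average $\bar Z$, where $0<\sigma_-\le\sigma\le\sigma_+$. We allow $T=\infty$, which means $\bar Z=\mu$. The mean is either

$$
\mu=\sum_{j\in S}x_jd_j,\qquad S\subset[k],\quad |S|=r,\quad 0<\beta_-\le x_j\le\beta_+,
$$

or $\mu=\gamma a$ with $\gamma$ in a fixed compact subinterval of $(0,\infty)$. In the second case we set $S=\{0\}$.

### 2.2 Spark class and physical-support target

Fix unit vectors $u$ and $a_0\ne\pm u$, and a constant $\kappa>0$. For $z\in u^\perp$ write $d(z)=(u+z)/\sqrt{1+\|z\|^2}$.

**Assumption 2.1 (Coherent block with robust spark).** For a supplied scale $s\le1$, we have $d_j=d(z_j)$ with $\|z_j\|\le s$, we have $\|a-a_0\|\le s$, and

$$
\Big\|\sum_{j=1}^kx_jd_j\Big\|\ge\kappa s\|x\|\qquad\text{whenever }\|x\|_0\le2r. \tag{2}
$$

Let $\mathfrak P(s)$ be the resulting compact set of joint parameters $\xi$. The target is the set of lines $\vartheta(\xi)=\{[d_j]:j\in S\}$. Targets are compared in the Hausdorff distance induced by $\sqrt{1-(d^\top d')^2}$. For $\alpha\in(0,1/2)$ define

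$$
\mathcal R_{N,T}(s)=\inf_{\widehat C}\ \sup_{\xi\in\mathfrak P(s)}\mathbb E_\xi\operatorname{diam}\widehat C .
$$

The infimum is over confidence sets that contain $\vartheta(\xi)$ with probability at least $1-\alpha$ for every $\xi\in\mathfrak P(s)$.

### 2.3 A higher-moment confidence correspondence

Let $\Psi(Y)$ list the monomials in $Y$ of degree at most $L$, where $L$ is a constant chosen in Section S1.5. Let $\bar\Psi$ be its sample mean, and let $V_0$ bound $\mathbb E\|\Psi(Y)\|^2$ over all parameters and all $s\le1$. Retain $\xi\in\mathfrak P(s)$ when

$$
\|\bar\Psi-\mathbb E_\xi\Psi\|^2\le\frac{2V_0}{\alpha N},
\qquad
\|\bar Z-\mu(\xi)\|^2\le\frac{2q\sigma_+^2}{\alpha T}. \tag{3}
$$

The set $\widehat{\mathfrak C}$ consists of the targets of the retained parameters. If nothing is retained, it is a fixed singleton.

## 3 Spark, Moment Rigidity, and Minimax Physical Resolution

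We first identify the degree at which power sums determine a block, and then convert that degree into statistical bounds. All proofs are in the supplement.

### 3.1 The first informative power sum

Call a configuration $y=(y_1,\dots,y_k)$ of real vectors *$2r$-independent* if every $2r$ of its points are affinely independent. Condition (2) gives this property to $y_j=z_j/s$. Write

$$
P_m(y)=\Big(\sum_{j=1}^ky_j^{\otimes l}\Big)_{l=1}^m .
$$

**Theorem 3.1 (Rigidity beyond Kruskal's bound).** Let $r\ge2$ and $2r\le k<rm$. In any dimension, two real $2r$-independent configurations with the same $P_m$ differ by a permutation. Moreover, the differential of $P_m$ is injective at every such configuration.

This applies with $m=t+1$. The next theorem shows that degree $t$ never suffices, and that a sparse signal need not reveal the difference.

**Theorem 3.2 (Blocks with equal power sums and a common signal).** There are constants $c,C,h_0>0$ and a $2r$-independent $y^*\in(\mathbb R^{2r-1})^k$, depending only on $k$ and $r$, with the following property. For each $0<h\le h_0$ there are configurations $y^\pm\in(\mathbb R^{2r-1})^k$ and probability vectors $\omega^\pm\in[c,1]^r$ such that

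1. $\|y^\pm-y^*\|\le Ch$ and $\max_{j\le r}\|y_j^+-y_j^-\|\ge ch$;
2. $P_t(y^+)=P_t(y^-)$;
3. $\sum_{j\le r}\omega_j^+y_j^+=\sum_{j\le r}\omega_j^-y_j^-$.

### 3.2 Coverage and upper bound

By compactness, Theorem 3.1 gives a Lipschitz inverse for $P_{t+1}$. Rescaling by $s$ then bounds the distance between retained dictionaries.

**Theorem 3.3 (Coverage and resolution).** Under Assumption 2.1, $\widehat{\mathfrak C}$ has coverage at least $1-\alpha$. There are $s_0,C_T,C>0$ such that, for $s\le s_0$, $N\ge1$ and $Ts^2\ge C_T$, every realization satisfies

$$
\operatorname{diam}\widehat{\mathfrak C}\le C\Big(s\wedge\frac1{\sqrt N\,s^t}\Big).
$$

### 3.3 Lower bound and optimal resolution

For the converse, the fixed constants of the class must leave room for the blocks of Theorem 3.2.

**Theorem 3.4 (Minimax lower bound).** There are $\kappa_0,\Lambda>0$, depending only on $k$ and $r$, for which the following holds. Suppose $\kappa\le\kappa_0$ and $\beta_+\ge\Lambda\beta_-$. Then there are $s_0,c>0$ such that, for $s\le s_0$, $N\ge1$ and $1\le T\le\infty$,

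$$
\mathcal R_{N,T}(s)\ge c\Big(s\wedge\frac1{\sqrt N\,s^t}\Big).
$$

The bound remains true if $p,\nu,\sigma,a$ and $S$ are revealed. In particular, (1) holds whenever $Ts^2\ge C_T$.

### 3.4 Discussion and scope

Resolution inside the block begins at $N\asymp s^{-2t-2}$. For two active atoms, the threshold is $s^{-6}$ with four or five atoms, $s^{-8}$ with six or seven, and so on. The ambient dimension does not affect the exponent.

A simpler candidate for the lower bound rotates $k$ equally spaced points along the curve $(\cos l\theta,\sin l\theta)_{l\le r}$. It falls short in three ways:

- it needs $q\ge2r+1$;
- it preserves power sums only through degree $\lfloor(k-1)/r\rfloor$;
- a noiseless deployment signal detects the rotation, because any $2r$ points of that curve are affinely independent.

The elliptic construction removes all three defects.

The results concern fixed $k,q,r$ and a supplied scale $s$. We make no claim about the size of the constants or the cost of computing $\widehat{\mathfrak C}$.

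## 4 Conclusion

The spark condition makes sparse decoding stable with a known dictionary, but it does not preserve the sixth-order calibration law. The sharp information scale is $Ns^{2\lfloor k/r\rfloor+2}$. Once the support is resolved, further replication of the deployment signal cannot improve the worst case.

## References

1. G.-J. Peng, Physical-support confidence sets for highly coherent dictionaries, arXiv:2608.20295. See also arXiv:2607.16813.
2. G.-J. Peng, Separation-dependent inverse stability and minimax calibration of Bernoulli–Gaussian dictionaries, arXiv:2612.26997.
3. S. Hundrieser, T. Manole, D. Litskevich, A. Munk, Local Poisson deconvolution for discrete signals, arXiv:2508.00824.
4. W. Xiao, Y. Fang, H. Chen, S. Jia, V. D. Calhoun, Y. Bi, Identifiable but hard to estimate: rotation in equally spaced overcomplete ICA, arXiv:2611.11852.
5. Y. Wu, P. Yang, Optimal estimation of Gaussian mixtures via denoised method of moments, *Ann. Statist.* 48 (2020).
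6. N. Sidiropoulos, R. Bro, On the uniqueness of multilinear decomposition of N-way arrays, *J. Chemometrics* 14 (2000).
7. B. Lovitz, F. Petrov, A generalization of Kruskal's theorem on tensor decomposition, arXiv:2103.15633.
8. U. Nagel, B. Trok, Segre's regularity bound for fat point schemes, *Ann. Sc. Norm. Super. Pisa* (2020), arXiv:1611.06279.
9. E. Angelini, L. Chiantini, N. Vannieuwenhoven, Identifiability beyond Kruskal's bound for symmetric tensors of degree 4, arXiv:1712.04211.
10. E. Ballico, M. C. Brambilla, On minimally Terracini finite sets of points in projective spaces, *Rend. Lincei Mat. Appl.* (2024).
11. D. Mirandola, G. Zémor, Critical pairs for the product Singleton bound, *IEEE Trans. Inform. Theory* 61 (2015).
12. V. Ancona, G. Ottaviani, Unstable hyperplanes for Steiner bundles and multidimensional matrices, *Adv. Geom.* 1 (2001).
13. A. Eremenko, A. Gabrielov, Rational functions with real critical points and the B. and M. Shapiro conjecture in real enumerative geometry, *Ann. of Math.* 155 (2002).
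14. E. Arbarello, M. Cornalba, P. Griffiths, J. Harris, *Geometry of Algebraic Curves I*, Springer, 1985.
15. D. Eisenbud, *The Geometry of Syzygies*, Springer, 2005.

# Supplementary Material

## S1 Proofs and Technical Details

Sections S1.2 and S1.3 prove rigidity, and Section S1.4 builds the example. Sections S1.5 and S1.6 give the statistical arguments. Auxiliary symbols are local to each of these three parts.

### S1.1 Quoted results

Besides the Riemann–Roch, Riemann–Hurwitz and Abel theorems, we use three facts.

- **Segre's bound** [8]. Give distinct points of $\mathbb P^n$ multiplicities $m_i$. Suppose every linear subspace of dimension $e\ge1$ contains total multiplicity at most $me+1$. Then vanishing to these orders imposes independent conditions on forms of degree $m$.
- **Hopf's lemma** [14, Ch. III]. Suppose a bilinear map on nonzero complex spaces $A\times B$ has no zero divisors. Then its image spans dimension at least $\dim A+\dim B-1$.
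- **Determinantal equations** [15, Ch. 6]. Take a $2\times n$ matrix of linear forms on $\mathbb P^n$ in which every nontrivial combination of columns has two linearly independent entries. Its $2\times2$ minors generate the ideal of a rational normal curve.

### S1.2 Reduction to a rational normal curve

Suppose Theorem 3.1 fails. Put $n=2r-1$, and note that $m\ge3$. Discard common points if the first assertion fails, and points with zero velocity if the second fails. We obtain a functional of one of the forms

$$
\phi(g)=\sum_{j=1}^{k_0}\big(g(y_j)-g(y_j')\big),
\qquad
\phi(g)=\sum_{j=1}^{k_0}\partial_{v_j}g(y_j), \tag{S1}
$$

that vanishes on all polynomials of degree at most $m$. The points are real and distinct, the $v_j$ are real and nonzero, and

$$
2\le2k_0<m(n+1). \tag{S2}
$$

A generic linear map to $\mathbb R^n$ preserves these properties and the affine independence hypothesis. We therefore work in $\mathbb R^n\subset\mathbb P^n(\mathbb C)$.

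Let $Z$ be the scheme of length $2k_0$ formed by the $2k_0$ points, or by the $k_0$ tangent vectors. Its coordinate algebra $R$ is $\mathbb C^{2k_0}$ or $(\mathbb C[\epsilon]/\epsilon^2)^{k_0}$. In both cases $(g,g')\mapsto\phi(gg')$ is a nondegenerate pairing on $R$.

Let $A_l\subset R$ be the image of the polynomials of degree at most $l$. A product of subspaces means the span of the products of their elements. Thus $A_l=A_1A_{l-1}$ and $\phi(A_m)=0$.

**Lemma S1.** We have $m\ge4$, and $Z$ lies on a unique rational normal curve.

*Proof.* **Step 1: cubics.** Give the points multiplicity one in the first case of (S1) and two in the second. A subspace of dimension $1\le e<n$ contains total multiplicity at most $2(e+1)\le3e+1$.

If $m=3$, then (S2) and parity give $2k_0\le3n+1$. Segre's bound yields $A_3=R$, which contradicts $\phi\ne0$. Hence $m\ge4$.

Now let $g$ be a nonzero affine function, and suppose $gb=0$ with $b\in A_{m-3}$. Then $b$ is supported on the points where $g$ vanishes. Their total multiplicity is at most $2n$, so by Segre's bound cubics surject onto the corresponding factor of $R$. Since $\phi(bA_3)=0$, we get $\phi(bR)=0$ and so $b=0$.

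It follows that $A_1$ is the full space of affine functions, of dimension $n+1$. Hopf's lemma gives

$$
\dim A_1B'\ge\dim B'+n\qquad\text{for every subspace }0\ne B'\subset A_{m-3}. \tag{S3}
$$

**Step 2: a case of equality.** Because $A_2$ and $A_{m-2}$ are orthogonal,

$$
\dim A_2+\dim A_{m-2}\le2k_0. \tag{S4}
$$

Suppose (S3) were strict for each of $A_1,\dots,A_{m-3}$. Then $\dim A_l\ge l(n+1)$ for $l\le m-2$, and (S4) would contradict (S2). So some $B=A_l$ with $1\le l\le m-3$ satisfies

$$
\dim A_1B=e+n,\qquad\text{where now } e=\dim B\ge n+1 .
$$

Since $\dim A_2\ge2n+1$, inequality (S4) also gives $2k_0\ge e+3n+1$.

**Step 3: restriction to subschemes.** Let $I$ be an ideal of $R$ with $B\cap I\ne0$. By (S3),

$$
\dim(A_1B\cap I)\ge\dim(B\cap I)+n .
$$

Hence the nested spaces $B\subset A_1B$ have the same image in $R/I$. That image contains $1$ and is stable under multiplication by $A_1$, so it is all of $R/I$. Therefore

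$$
\operatorname{codim}I=e-\dim(B\cap I)\qquad\text{whenever }B\cap I\ne0. \tag{S5}
$$

**Step 4: a determinantal curve.** Let $Z'\subset Z$ be any subscheme of length $2k_0-e+2$, and let $J\subset R$ be its ideal. By nondegeneracy of the pairing, $I=\operatorname{Ann}J=J^\perp$ has codimension $e-2$, and $\operatorname{Ann}I=J$.

By (S5), $B\cap I$ has a basis $b_0,b_1$. Applying (S5) to the ideal $(b_0,b_1)\subset I$ shows that this ideal equals $I$.

We have $\dim(A_1B\cap I)=n+2$. Hence the pairs $(g,g')\in A_1\oplus A_1$ with $gb_0+g'b_1=0$ form a space of dimension at least $n$. Take $n$ independent pairs as the columns of a matrix.

If a nonzero pair had dependent entries, a nonzero affine function would annihilate a nonzero combination of $b_0,b_1$. Step 1 excludes this, so the minors define a rational normal curve. By Cramer's rule the minors annihilate $b_0$ and $b_1$, and so they lie in $J$. The curve therefore contains $Z'$.

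**Step 5: gluing.** Two rational normal curves that share a subscheme of length greater than $2n$ coincide. Indeed, by Bézout's theorem every quadric through one contains the other.

The subschemes $Z'$ have length at least $3n+3$. Any two are joined by a chain in which each step moves one unit of length, so they all lie on one curve. Every connected component of $Z$ is contained in some $Z'$, so that curve contains $Z$. Uniqueness follows from the same Bézout argument. ∎

### S1.3 The real obstruction and proof of rigidity

The curve has odd degree $n$, so it meets the hyperplane at infinity in a real point. The next lemma shows that this point forces extra ramification.

**Lemma S2.** Let $f$ be a nonconstant real rational function whose poles are all real and simple. Suppose its distinct critical points on $\mathbb{RP}^1$ have orders $\mu_1,\dots,\mu_\rho$, with $\rho\ge1$. Then $\sum_i(\mu_i-2)\le-2$.

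*Proof.* Regard the closed upper half-plane as a disc, and consider the part of $f^{-1}(\mathbb{RP}^1)$ inside it. This is a finite planar graph containing the boundary circle. Its vertices are the critical points lying on it, together with one auxiliary vertex on any loop that has none.

The $i$th boundary vertex has degree $\mu_i+2$, and interior vertices have degree at least two. By Euler's formula, the disc contains at least $1+\frac12\sum_i\mu_i$ faces.

Every face has a pole in its closure. Otherwise $\operatorname{Im}f$ would vanish identically on it, by the maximum principle. Poles are real and noncritical, so each lies in one of the $\rho$ open boundary arcs. Each such arc borders exactly one face. Hence $1+\frac12\sum_i\mu_i\le\rho$. ∎

*Proof of Theorem 3.1.* By uniqueness, the curve of Lemma S1 is invariant under conjugation. It has real points, so it is isomorphic to $\mathbb P^1$ over $\mathbb R$. The hyperplane at infinity cuts out a conjugation-invariant divisor $\Delta$ of degree $n$, disjoint from $Z$. Polynomials of degree at most $m$ restrict onto the space $L(m\Delta)$ of rational functions with poles bounded by $m\Delta$.

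Choose a real coordinate $x$ on the curve that is finite on $Z$ and $\Delta$. The functional (S1) becomes

$$
\sum_j\big(g(x_j)-g(x_j')\big)\qquad\text{or}\qquad\sum_jc_jg'(x_j),
$$

with real $c_j\ne0$. In the respective cases set

$$
f(w)=\prod_j\frac{w-x_j}{w-x_j'}\qquad\text{or}\qquad f(w)=-\sum_j\frac{c_j}{w-x_j}.
$$

Then $f$ has degree $k_0$, and its poles are real and simple. Applying $\phi$ to $x\mapsto(w-x)^{-1}$ gives $f'/f$ in the first case and $f'$ in the second.

If $\delta$ has multiplicity $\mu$ in $\Delta$, then $\phi$ annihilates $(\delta-x)^{-l}$ for $1\le l\le m\mu$. So $f'$ vanishes at $\delta$ to order at least $m\mu$. The ramification divisor of $f$ thus contains $m\Delta$.

Since $n$ is odd, $\Delta$ has a real point. That point contributes at least $m-2$ to the sum in Lemma S2. Only simple critical points contribute negatively, so there are at least $m$ of them, and they lie outside $\Delta$. Riemann–Hurwitz now gives $2k_0-2\ge mn+m$, which contradicts (S2). ∎

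### S1.4 The elliptic construction and proof of Theorem 3.2

It suffices to treat $k=rt$, because generic stationary points can be appended. Put $S=\{1,\dots,r\}$.

For $t=2$ we use the rotation from [1]. Take a centered regular simplex $v_1,\dots,v_{2r}$ in $\mathbb R^{2r-1}$. Rotate it by the angles $\pm h$ in a plane that contains $v_1-v_2$ and is orthogonal to $\sum_{j\in S}v_j$. With $\omega_j^\pm=1/r$, all three claims hold. From now on $t\ge3$.

#### A highly ramified map on an annulus

Let $b=2$ if $r=2$, and $b=1$ otherwise. Set $\ell=rt-b$, so that $\ell\ge2b$, and put

$$
Q(w)=w^r+i\eta w^{r-1}+1,\qquad \eta=\sqrt{2/(t-1)} .
$$

The coefficient of $w^b$ in $Q^t$ is zero. For $r\ge3$ this is because $Q$ has no linear term. For $r=2$ the coefficient is $t-\binom t2\eta^2=0$. Hence $\ell Q^t/w^{b+1}$ has a Laurent polynomial primitive

$$
F(w)=w^\ell+i\ell\eta_1w^{\ell-1}+\dots-(\ell/b)w^{-b},\qquad \eta_1=\frac{t\eta}{\ell-1}>0 .
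$$

Near infinity, $F^{1/\ell}=w+i\eta_1+O(1/w)$ is univalent.

For small $\varepsilon>0$, the set $\Omega=\{|F|<\varepsilon^{-\ell}\}$ is a doubly connected domain bounded by two analytic curves. It contains the zeros of $Q$ and $F$. Let $\Phi$ map $\Omega$ conformally onto an annulus $\{\varrho<|\zeta|<1\}$, taking outer boundary to outer boundary.

In the coordinate $\tau=\varepsilon F^{1/\ell}$, the outer boundary is $\tau=e^{i\theta}$. Write $\Phi=e^{i\psi(\theta)}$ there. The function $\psi$ is analytic, with $\psi'>0$.

**Lemma S3.** After a rotation of $\Phi$, as $\varepsilon\to0$,

$$
\psi(\theta)=\theta-2\eta_1\varepsilon\cos\theta+O(\varepsilon^2)
$$

uniformly in $\theta$. Moreover, $\arg\Phi(w_0)\to\arg w_0$ for every fixed $w_0\ne0$.

*Proof.* The function $H=\log(\Phi/(\varepsilon w))+i\eta_1\varepsilon^2w$ is single-valued and holomorphic on $\overline\Omega$. On the collar $\frac14\le|\tau|\le1$ we have $\varepsilon w=\tau-i\eta_1\varepsilon+O(\varepsilon^2)$. Hence, on the collar,

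$$
H=K+O(\varepsilon^2),\qquad K=\log(\Phi/\tau)+i\eta_1\varepsilon(\tau+\tau^{-1}).
$$

Since $\operatorname{Re}K=0$ on $|\tau|=1$, we get $\operatorname{Re}H=O(\varepsilon^2)$ on the outer boundary.

On the inner boundary, $\log|w|$ is constant up to $O(\varepsilon^{\ell/b})$. So $\operatorname{Re}H$ is constant there up to $O(\varepsilon^2)$. The means of $H\circ\Phi^{-1}$ over the two boundary circles are equal, so this constant is also $O(\varepsilon^2)$. By the maximum principle, $|\operatorname{Re}H|\le C\varepsilon^2$ on $\Omega$.

Reflect $K$ across $|\tau|=1$. The gradient estimate for harmonic functions gives $dK/d\tau=O(\varepsilon^2)$ on $\frac12\le|\tau|\le1$. Rotate $\Phi$ and choose the logarithms so that $K=0$ at $\tau=1$. Then $K=O(\varepsilon^2)$ on that region, which proves the first claim.

The same gradient estimate gives $|H'(w)|\le C\varepsilon^2/|w|$ for $|w_0|\le|w|\le3/(4\varepsilon)$. Radial integration yields $H(w_0)=O(\varepsilon^2\log(1/\varepsilon))$, which proves the second claim. ∎

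#### Constant power sums

The function $f=\varepsilon^\ell F\circ\Phi^{-1}$ has modulus one on both boundary circles. By reflection it extends to a meromorphic function of degree $\ell+b=rt$ on the elliptic curve $E=\mathbb C^*/\varrho^{2\mathbb Z}$. Its ramification divisor is $t\Delta$, where

$$
\Delta=\sum_{Q(x)=0}\Big([\Phi(x)]+[1/\overline{\Phi(x)}]\Big)
$$

and roots are counted with multiplicity. Thus $\deg\Delta=2r$.

The space $L(\Delta)$ has dimension $2r$ and is stable under $g\mapsto\overline{g(1/\bar\zeta)}$. It therefore has a basis $1,g_1,\dots,g_{2r-1}$ of functions that are real on both circles. Since $\deg\Delta\ge3$, the map $y=(g_1,\dots,g_{2r-1})$ embeds the two circles in $\mathbb R^{2r-1}$.

For $\lambda\in\mathbb R$ put

$$
\theta_j=\lambda+\frac{(2j-r-1)\pi}{\ell},\qquad \zeta_j(\lambda)=e^{i\psi(\theta_j)},\qquad 1\le j\le\ell .
$$

These points, together with $b$ points on the inner circle, form the fiber $X_\lambda=f^{-1}(e^{i\ell\theta_1})$. Our configurations are $y(X_\lambda)$. They depend analytically on $\lambda$.

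A polynomial of degree at most $t$ in $y$ is a function $g\in L(t\Delta)$. Its trace $v\mapsto\sum_{f(\zeta)=v}g(\zeta)$ is a rational function on $\mathbb P^1$.

At a point of multiplicity $\mu$ in $\Delta$, the pole order of $g$ is at most $t\mu$, while $f$ has local degree $t\mu+1$. So the trace grows strictly more slowly than a simple pole. It therefore has no poles and is constant. Thus **$P_t(y(X_\lambda))$ does not depend on $\lambda$.**

#### General position

By Abel's theorem, two effective divisors of equal degree on $E$ are linearly equivalent, written $\sim$, exactly when the products of their points agree modulo $\varrho^{2\mathbb Z}$.

The roots of $Q$ have product $\pm1$. By Lemma S3, the points of $\Delta$ therefore have product $e^{i\delta}$ with $\delta\to0$ as $\varepsilon\to0$.

The function $\Sigma(\lambda)=\sum_{j\in S}\psi(\theta_j)=r\lambda+O(\varepsilon)$ has positive derivative. Define $\lambda_*$ by $\Sigma(\lambda_*)=\delta/2$, so that $\lambda_*\to0$. Identify index sets with the corresponding subsets of $X=X_{\lambda_*}$. Then $2S\sim\Delta$.

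Let $V\subset[\ell]$ satisfy $V\ne S$ and $|V|=vr$ for an integer $v\ge1$. We claim that, for small $\varepsilon$ and at $\lambda=\lambda_*$,

$$
\sum_{j\in V}\psi(\theta_j)-v\Sigma(\lambda_*)\notin\pi\mathbb Z. \tag{S6}
$$

By Lemma S3, the left side is an integer multiple of $\pi/\ell$ plus

$$
2\eta_1\varepsilon\Big(v\sum_{j\in S}\cos\theta_j-\sum_{j\in V}\cos\theta_j\Big)+O(\varepsilon^2).
$$

At $\lambda=0$, every cosine indexed by $S$ strictly exceeds every cosine indexed outside $S$. So the bracket has a positive limit, which proves (S6).

We now show that $y^*=y(X)$ is $2r$-independent. If it is not, a nonzero function in $L(\Delta)$ vanishes on a set $W\subset X$ of $2r$ points, and so $W\sim\Delta$. There are three cases.

- **No inner point lies in $W$.** Then $W\sim2S$, which contradicts (S6) with $v=2$.
- **One inner point lies in $W$.** Then the product over $W$ has modulus $\varrho\notin\varrho^{2\mathbb Z}$, which is impossible.
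- **Two inner points lie in $W$.** Then $r=2$, and $V=X\setminus W$ consists of $(t-2)r$ outer points. The divisor of $df$ gives $2X\sim t\Delta$, so $2V\sim2(t-2)S$. By (S6), this forces $V=S$ and $t=3$. Then $X\sim\Delta+S$, whose product has argument $3\delta/2\to0$. But also $X\sim f^{-1}(0)$, and the zeros of $w^2F=w^6+\dots-2$ have product $-2$. By Lemma S3 the same argument tends to $\pi$, a contradiction.

Fix one sufficiently small $\varepsilon$ from now on.

#### A common sparse signal

Define $\lambda_\pm$ by $\Sigma(\lambda_\pm)=\delta/2\pm h$, and set $y^\pm=y(X_{\lambda_\pm})$. Claim 1 of the theorem holds for small $h$ because $\Sigma'>0$, $\psi'>0$ and $y$ is an embedding. Claim 2 was proved above.

Let $S_\pm=\{\zeta_j(\lambda_\pm):j\in S\}$. By construction $S_++S_-\sim\Delta$. Choose a function $\chi_h\in L(\Delta)$ with divisor $S_++S_--\Delta$. This divisor is invariant under reflection, so we may take $\chi_h$ real on the circles and of unit norm in $L(\Delta)$.

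For $g\in L(\Delta)$, the residue theorem applied to $g\,d\zeta/(\zeta\chi_h)$ gives

$$
\sum_{\zeta\in S_+\cup S_-}\frac{g(\zeta)}{\dot\chi_h(\zeta)}=0, \tag{S7}
$$

where the dot denotes the derivative in $\arg\zeta$.

For small $h$, the points of $S_-$ and $S_+$ alternate around the unit circle. They are the only zeros of $\chi_h$, they are simple, and $\chi_h$ has no pole on that circle. So $\dot\chi_h$ has one sign on $S_+$ and the opposite sign on $S_-$.

Taking $g=1$ in (S7) shows that the weights $1/|\dot\chi_h|$ have the same total on $S_+$ and $S_-$. Normalize them to probability vectors $\omega^\pm$. Taking $g=g_1,\dots,g_{2r-1}$ then gives claim 3.

Finally, every limit point of $\chi_h$ as $h\to0$ has divisor $2S-\Delta$. Its second derivative is therefore nonzero at each point of $S$. It follows that $|\dot\chi_h|\asymp h$ at all $2r$ zeros, and so $\omega_j^\pm\ge c$. ∎

### S1.5 Proof of coverage and the upper bound

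By Markov's inequality, the true parameter violates each condition in (3) with probability at most $\alpha/2$. This proves coverage. The parameter set is compact and the constraints are jointly closed, so the coverage events and the diameter are Borel.

Put $m=t+1$. Consider two retained parameters, and mark the second by primes. Their moments through order $L$ differ by $O(N^{-1/2})$, and hence so do their cumulants.

**Step 1: from cumulants to sums over atoms.** For $l\ge2$, the cumulant tensor of order $2l$ is

$$
(2l-1)!!\ b_l(p)\sum_{j=0}^kd_j^{\otimes2l},
$$

where $b_l$ is the $l$th Bernoulli cumulant. These satisfy $b_2=p(1-p)$ and $b_{l+1}=p(1-p)b_l'$. By induction and Rolle's theorem, $b_l$ has degree $l$ and $l$ simple zeros in $[0,1]$. Thus $b_l$ and $b_{l+1}$ have no common zero in $(0,1)$.

Contracting the fourth cumulant gives $|p-p'|\le CN^{-1/2}$. Take $L=2l+2$, and divide by whichever of $b_l(p)$ and $b_{l+1}(p)$ has larger modulus. On the unit sphere, an even polynomial of degree at most $2l$ agrees with a form of degree $2l$, and also with one of degree $2l+2$. Hence each such polynomial $G$ satisfies

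$$
\Big|\sum_{j=0}^k\big(G(d_j)-G(d_j')\big)\Big|\le C_GN^{-1/2}. \tag{S8}
$$

**Step 2: localization.** Relabel the second block to minimize $\rho_z=\max_j\|z_j-z_j'\|$. Put $\rho=\rho_z+\|a-a'\|$, so that $\rho\le4s$.

Hermite interpolation at the four points $\pm u,\pm a_0$, followed by symmetrization, gives two finite families of even polynomials.

- For each monomial $g$ in $z$ of degree $1,\dots,m$, there is a $G$ with $G(d(z))=g(z)+O(\|z\|^{m+1})$ and with zero $m$-jet at $a_0$.
- For each coordinate function on $\mathbb R^q$, there is a $G$ with the same $1$-jet at $a_0$ and with zero $1$-jet at $u$.

Choose $l\ge2$ so that $2l$ bounds all their degrees. This fixes $L$. By (S8) and the mean value theorem,

$$
\|P_m(z)-P_m(z')\|\le C(N^{-1/2}+s^m\rho),\qquad \|a-a'\|\le C(N^{-1/2}+s\rho). \tag{S9}
$$

**Step 3: inversion.** Put $y_j=z_j/s$. Apply (2) to $x_j=v_j\sqrt{1+\|z_j\|^2}$, where $\sum_jv_j=0$. This shows that $y$ belongs to

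$$
\mathcal Y=\Big\{y:\ \|y_j\|\le1,\ \ \Big\|\sum_jv_jy_j\Big\|\ge\kappa\|v\|\ \text{ if }\sum_jv_j=0,\ \|v\|_0\le2r\Big\}.
$$

The set $\mathcal Y$ is compact, does not depend on $s$, and consists of $2r$-independent configurations. We claim that on $\mathcal Y$,

$$
\min_{\pi}\max_j\|y_j-y'_{\pi(j)}\|\le C\|P_m(y)-P_m(y')\|. \tag{S10}
$$

If not, take optimally labeled pairs that violate (S10) with $C\to\infty$, and pass to a convergent subsequence. The two limits have equal $P_m$, so they coincide by Theorem 3.1. A limit of the normalized differences is then a nonzero vector in the kernel of the differential. This contradicts the second part of that theorem.

Combining (S9) and (S10) gives $\rho_z/s\le C(s^{-m}N^{-1/2}+\rho)$. Hence $\rho\le C(s^{-t}N^{-1/2}+s\rho)$. For small $s_0$ the last term is absorbed, and

$$
\rho\le C\big(s\wedge s^{-t}N^{-1/2}\big).
$$

**Step 4: supports.** For large $C_T$, the two retained means differ by at most $\kappa\beta_-s/2$. For small $s_0$, a block mean and a separated-atom mean are a fixed distance apart. So both parameters use the same kind of explanation.

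If $S=S'$, the two targets are within $C\rho$. Otherwise both are block explanations. Apply (2) to the difference of their coefficient vectors, and use that $d(\cdot)$ is $1$-Lipschitz. This gives

$$
\kappa\beta_-s\le\kappa\beta_-s/2+r\beta_+\rho .
$$

Then $s\le C\rho$, and the targets are within $2s\le C\rho$. This proves Theorem 3.3. ∎

### S1.6 Proof of the minimax lower bound

**Two admissible parameters.** Rescale the configurations of Theorem 3.2 into the unit ball, and embed $\mathbb R^{2r-1}$ isometrically in $u^\perp$. After decreasing $h_0$, there is $\kappa_0>0$ such that

$$
\Big\|\sum_jv_j(u+y_j^\pm)\Big\|\ge2\kappa_0\|v\|\qquad\text{for all $2r$-sparse }v.
$$

Set $z^\pm=sy^\pm$. Replacing $y_j^\pm$ by $sy_j^\pm$ multiplies the left side by at least $s$, and the normalizing factors of the atoms are at most $\sqrt2$. So both blocks satisfy (2) when $\kappa\le\kappa_0$.

In both parameters use $a=a_0$, $S=\{1,\dots,r\}$ and the same $p,\nu,\sigma$. Let $c_0>0$ be the lower bound on the weights $\omega_j^\pm$, and put

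$$
x_j^\pm=\frac{\beta_-}{c_0}\,\omega_j^\pm\sqrt{1+\|z_j^\pm\|^2}.
$$

These coefficients lie in $[\beta_-,\beta_+]$ if we take $\Lambda=\sqrt2/c_0$. The deployment means are

$$
\mu^\pm=\frac{\beta_-}{c_0}\Big(u+s\sum_{j\le r}\omega_j^\pm y_j^\pm\Big).
$$

They are equal by claim 3. So the two deployment laws coincide for every $T\le\infty$.

For small $h_0$, points with different labels stay a fixed distance apart. By claim 1, the two targets are then at distance at least $csh$.

**Calibration divergence.** The calibration density $f_z$ is a mixture of centered Gaussian densities $\varphi_{C_I(z)}$ over activation patterns $I$, with fixed positive weights. For small $s_0$ and $\max_j\|z_j\|\le s_0$,

$$
\tfrac34C_I(0)\preceq C_I(z)\preceq\tfrac54C_I(0).
$$

Consequently,

$$
f_z(x)\ge c\max_I\varphi_{3C_I(0)/4}(x),
$$

$$
\|\nabla_z^{t+1}f_z(x)\|\le M(x):=C(1+\|x\|)^{2t+2}\sum_I\varphi_{5C_I(0)/4}(x).
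$$

Since $8/5>4/3$, the integral $\int M^2/f_z$ is bounded uniformly in $z$.

For each $x$, the degree-$t$ Taylor polynomial of $f_z(x)$ at $z=0$ is invariant under permutations of $z_1,\dots,z_k$. Every such polynomial is a function of $P_t(z)$, because inclusion–exclusion expresses sums over distinct indices through products of power sums. By claim 2 it takes the same value at $z^+$ and $z^-$.

On the segment between these two points, the Taylor remainder has gradient at most $Cs^tM(x)$. The segment has length at most $Csh$. Hence

$$
|f_{z^+}-f_{z^-}|\le Cs^{t+1}h\,M,
\qquad
\mathrm{KL}(f_{z^+}\|f_{z^-})\le\chi^2(f_{z^+}\|f_{z^-})\le Cs^{2t+2}h^2 .
$$

**Diameter.** Take $h=h_0\wedge c_1N^{-1/2}s^{-t-1}$. For small $c_1$, Pinsker's inequality bounds the total variation between the two full experiments by $(1-2\alpha)/2$.

Under the first parameter, an honest confidence set therefore contains both targets with probability at least $(1-2\alpha)/2$. Its expected diameter is at least

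$$
\frac{1-2\alpha}{2}\,csh\ \ge\ c'\Big(s\wedge\frac1{\sqrt N\,s^t}\Big).
$$

The two parameters share $p,\nu,\sigma,a$ and $S$, so revealing these quantities does not affect the argument. This proves Theorem 3.4. ∎
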